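# The Power of Repeating a Query: Hierarchy, Expressiveness, and Existence of Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

Writing a query two or three times is one of the simplest ways to improve the answers of a large language model. The usual explanation is that repetition removes the causal mask. This paper shows that the number of copies is a computational resource of its own, and determines its power for softmax transformers that answer with an inverse-polynomial margin. First, for every $k$ we give a task that a fixed transformer solves from $k+1$ bare copies of the query. With $k$ copies, no transformer does asymptotically better than guessing, whatever prompt, padding or chain of thought is added. For fixed head dimension, this remains true when the depth grows as a small power of the query length. Second, polynomially many bare copies give exactly uniform $\mathsf{TC}^0$. The construction needs no positional encoding, normalization or hard attention. Third, a task has polynomial-length prompt templates for some frozen transformer if and only if it is in non-uniform $\mathsf{TC}^0$.

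## 1 Introduction

Prompt engineering adapts a large language model (LLM) to a task by changing only its input. One effective change adds no information at all: the query is simply repeated (Xu et al., 2024; Springer et al., 2024). Leviathan et al. (2025) report that a second copy raises the accuracy of one model on a list-indexing task from 21% to 97%. On their retrieval tasks a third copy often helps further, while padding to the same length does not help. They ask when more than two copies are useful.

The theory of prompting has mostly considered a prompt placed before a single copy of the query. Our starting point is the manuscript *Towards a Theoretical Understanding of Prompt Engineering*, cited below as TUPE. It asks when a perfect prompt exists and leaves other prompt placements open. Its existence theorem rests on a limit (Lemmas B.2 and D.3 there): on $m$ copies of a sentence $x$, a causal transformer $\mathcal F$ converges to its unmasked version,

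$$\lim_{m\to\infty}\mathcal F(x^m)=\mathcal F_{-M}(x).\tag{1}$$

This limit depends only on the last symbol and the symbol frequencies of $x$, which suggests that many copies are of little use. However, the answer is decided by the order of the logits, and that can depend on the terms that vanish in (1). We study three questions about these terms.

**Question 1. Hierarchy of repetition.** Can a better prompt, a deeper model or a longer chain of thought (CoT) replace one more copy of the query?

**Question 2. Expressiveness of repetition.** Which tasks can be solved by repetition alone?

**Question 3. Existence of prompts.** Which tasks have perfect prompts if the query may be inserted many times?

The *margin* of a prediction is the gap between the two largest logits. In the informal statements below, all predictions are required to have a margin that is inverse-polynomial in the query length.

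The first question has a negative answer for every number of copies.

**Theorem 1.1** (Informal). *For every $k\ge1$ there is a binary task that a fixed transformer solves perfectly from $x^{k+1}$. With at most $k$ copies of $x$, every transformer solves at most a fraction $1/2+o(1)$ of the queries. This holds with hard or soft prompts and CoT of any length, placed before, between and after the copies.*

The lower bound also covers rotary encodings, layer normalization, and models whose depth grows as a small power of the query length. The gains continue far beyond constant $k$: testing the equality of two strings needs a nearly linear number of copies.

The second question has an exact answer. Recall that $\mathsf{TC}^0$ is the class of languages with majority circuits of constant depth and polynomial size.

**Theorem 1.2** (Informal). *A language is decided by a fixed transformer with rational weights from polynomially many copies of the query, and nothing else, if and only if it is in uniform $\mathsf{TC}^0$.*

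Thus the term of order $1/m$ in (1) can decide the bits of a product, a quotient or a sorted list. Uniform $\mathsf{TC}^0$ is the known upper bound for softmax transformers (Chiang, 2025). Padding attains it with hard attention (Merrill and Sabharwal, 2025). Our results show that for fixed softmax transformers with inverse-polynomial margin, padding does not attain it and repetition does.

For the third question we obtain a necessary and sufficient condition.

**Theorem 1.3** (Informal). *A language has perfect prompt templates of polynomial length for some frozen transformer if and only if it is in non-uniform $\mathsf{TC}^0$. One transformer serves all languages of a given circuit depth.*

The contributions are therefore:

- A strict hierarchy in the number of copies, which prompts, padding, depth and CoT cannot bridge.
- An exact characterization of repetition, attained by uniform attention and ReLU layers with fixed integer weights.
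- An exact existence condition for prompt templates of polynomial length.

## 2 Related work

**Prompt repetition** has been studied mainly by experiment, and is usually explained as an emulation of bidirectional attention (Xu et al., 2024; Springer et al., 2024; Leviathan et al., 2025; Kukić et al., 2026). The closest theory is that of Arora et al. (2024), who use communication complexity to show that reading twice reduces the memory needed by recurrent models. We treat softmax attention, which retains the whole context, and separate every $k$ from $k+1$.

**Theory of prompting.** TUPE and Yu et al. (2026) study the complexity, limitations and generalization of prepended hard prompts. Turing completeness is known for CoT (Merrill and Sabharwal, 2024) and for prompting with CoT (Qiu et al., 2025). These two constructions use hard attention, so they do not conflict with Theorem 1.1.

**Expressiveness of transformers.** Chiang (2025) proves the $\mathsf{TC}^0$ upper bound and proposes the inverse-polynomial margin regime for further study. Padded transformers attain $\mathsf{TC}^0$ with averaging hard attention and normalization (Merrill and Sabharwal, 2025), or as families of models that depend on the input length (London and Kanade, 2025; Svete et al., 2026). From Merrill and Sabharwal we take the idea of enumerating the assignments of a logical formula over extra positions. Their construction retrieves intermediate results by address. Ours cannot, so it erases them by uncomputation, an idea of Bennett (1973). Our registers are an integer-valued variant of C-RASP (Yang and Chiang, 2024). Multiplying frequencies by ReLU gating and averaging appears in Sälzer et al. (2025).

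**Lower bounds.** Chen et al. (2024) prove lower bounds for decoders on tasks that become easy with more depth or with CoT. Sanford et al. (2024) use pointer chasing against recurrent models and kernel attention. Altabaa et al. (2026) bound retrieval by uniform attention. Our lower bound combines the polynomial approximation of attention (Alman and Song, 2023) with the pointer chasing argument of Nisan and Wigderson (1993); see also Yehudayoff (2020).

## 3 Prerequisite

**Notation.** We write $[n]=\{1,\dots,n\}$ and use $\mathbf I(\cdot)$ for indicators. Logarithms have base 2. Uniform means DLOGTIME-uniform.

**Data.** The finite symbol set $\Gamma$ contains $0$, $1$ and $\#$. A sentence $x$ is a nonempty word over $\Gamma$, with length $\mathrm{len}(x)$ and $i$-th symbol $x[i]$. We write $\oplus$ or juxtaposition for concatenation, and $x^m$ for $m$ copies of $x$. A dataset is a finite set of pairs of a query and a label. For a language $L\subset\{0,1\}^+$, the label of $x$ is $L(x)=\mathbf I(x\in L)$.

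**Autoregressive transformer.** We use the model of TUPE. Each symbol is embedded in $\mathbb R^d$, without positional encoding. A hidden layer maps a matrix $X$, with one row per position, to $Y+\mathrm{Relu}(YE_1+b)E_2$, where

$$Y=X+\sum_{h}\mathrm{softmax}(XQ_hK_hX^\top+\mathrm{Mask})\,XV_h .$$

The mask lets position $i$ attend to the positions $j\le i$. The logit vector $\mathcal F(x)\in\mathbb R^\Gamma$ is an affine function of the last row of the last layer. The prediction $\widehat{\mathcal F}(x)$ is the symbol with the largest logit. We call $\mathcal F$ **plain** if its weights are integers and all $Q_h$ and $K_h$ are zero. All our constructions are plain.

**Bounded decoder.** The lower bounds hold for a much larger class.

**Definition 3.1.** Let $B\ge2$ and $d\ge1$ be integers. A *$(B,d)$-decoder* has at most $B$ layers, each with at most $B$ heads. Its states have any dimension. The initial state at position $i$ is any function of $i$ and the symbol there.

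From the current state at position $i$, a head computes $\mathbf q_i\in[-B,B]^d$, $\mathbf k_i\in[-1,1]^d$ and $\mathrm v_i\in[-1,1]$. It returns

$$o_i=\frac{\sum_{j\le i}e^{\langle \mathbf q_i,\mathbf k_j\rangle}\mathrm v_j}{\sum_{j\le i}e^{\langle \mathbf q_i,\mathbf k_j\rangle}} .$$

The next state is a function of the current state and the outputs of the heads. The logits are a function of the last state. These maps, and those computing $\mathbf q_i,\mathbf k_i,\mathrm v_i$, may depend on $i$. They are $2^B$-Lipschitz in the maximum norm.

*Remark* 3.2. Every fixed transformer is a $(B,d)$-decoder for all large enough $B$. Indeed, attention forms convex combinations, so the states are bounded uniformly over all sentences. Split each head into scalar heads, rescale keys and values, and clip each map to a box containing its actual values. The same argument covers rotary and bounded additive encodings, gated feedforward layers, and layer normalization with a positive stabilizer. Soft prompts are covered because the initial states are arbitrary.

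**Perfect template.** We now allow the prompt to surround several copies of the query.

**Definition 3.3.** A *template* $\mathcal T$ is a nonempty word over $\Gamma\cup\{\square\}$. The sentence $\mathcal T(x)$ is obtained by replacing each $\square$ with $x$. The template is *perfect for $S$ and $\mathcal F$ with margin $\eta$* if $\widehat{\mathcal F}(\mathcal T(x))=y$, with margin at least $\eta$, for all $(x,y)\in S$.

A prepended prompt is the template $\mathcal P\oplus\square$. Bare repetition is $\square^m$.

To include CoT, a *reasoning template* may also contain the mark $\Diamond$, anywhere except in first place. At this mark the model appends its own prediction. After the template ends, the model may keep generating. The stopping time and the binary answer are determined, by any fixed rule, from the symbols generated after the last $\square$. A run *has margin $\eta$* if all its predictions have margin at least $\eta$.

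## 4 Hierarchy of repetition

This section answers Question 1. Complete proofs are in the appendices. Throughout, $C_0$ is a sufficiently large absolute integer and

$$\beta=(C_0\,dB^2)^{d+2}.$$

### 4.1 One more copy is always stronger

Let $q\ge2$ be even and let $f,g:[q]\to[q]$ be two tables. Put $z_0=1$ and

$$z_r=g(z_{r-1})\ \text{ for odd } r,\qquad z_r=f(z_{r-1})\ \text{ for even } r.$$

We use three more symbols $\mathtt a,\mathtt b,\mathtt s$. A value $z\in[q]$ is written as the *entry* $\mathtt s\,1^z0^{q-z}$. Let $\langle f\rangle$ be the concatenation of the entries of $f(1),\dots,f(q)$.

**Definition 4.1.** The dataset $S_{k,c,q}$ contains, for each pair $(f,g)$, the query

$$x=\mathtt a^{q^c}\,\mathtt b^{q^c}\,\#\,\langle f\rangle\,\langle g\rangle$$

with label $\mathbf I(z_{2k}>q/2)$.

The query length is polynomial in $q$. For $k=1$, the task is to look up a list at an index given after the list. This is the layout of the indexing task of Leviathan et al. (2025).

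**Theorem 4.2.** *For every $k\ge1$ there are positive integers $c,c'$ and a plain transformer $\mathcal F$ such that the following hold for all even $q\ge2$.*

*(1) The template $\square^{k+1}$ is perfect for $S_{k,c,q}$ and $\mathcal F$ with margin $q^{-c'}$.*

*(2) Take any $(B,d)$-decoder and any reasoning template with at most $k$ copies, both possibly depending on $q$. The fraction of $S_{k,c,q}$ on which the run is correct and has margin $2^{-B}$ is at most*

$$\frac12+2k^{3/2}\sqrt{\frac{\beta+\log q}{q}} .\tag{2}$$

*(3) Suppose instead that the decoder samples its symbols from the softmax of its logits, and generates at most $2^B$ of them. Then, with no margin condition, its expected accuracy exceeds (2) by at most $2^{-B}$.*

**Proof Idea.** Later positions can be evaluated accurately from a few moments of the keys and values of earlier ones. So $k$ copies yield a protocol with $2k$ short messages between the owners of $f$ and $g$. The wrong owner speaks first, and the pointer $z_{2k}$ stays almost uniform.

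With $k+1$ copies, the tables appear in the order in which they are needed. The difficulty is that a plain transformer sees a count only after dividing it by the position, and it cannot amplify the result. We therefore compute at smaller and smaller scales. The filler makes the division almost constant across the tables of each copy, and ReLU clipping removes the remaining error exactly.

For fixed $k$ and $d$, the bound (2) is $1/2+o(1)$ whenever $B\le q^{1/(2d+5)}$. This gives Theorem 1.1. It also shows that a decoder with polynomially growing depth, unlimited CoT and margin $2^{-q^{1/(2d+5)}}$ cannot match a fixed transformer that has one more copy.

*Remark* 4.3. The filler need not be part of the query. The theorem also holds for the queries $\#\langle f\rangle\langle g\rangle$ if the template in (1) is $\mathtt a^{M-1}\mathtt b\,\square^{k+1}$, for a suitable $M=\mathrm{poly}(q)$. See Appendix B.3.

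### 4.2 Number of copies for equality

Let $E_q$ consist of the queries $\#\,u\,\mathtt s\,v$ with $u,v\in\{0,1\}^q$, labelled by $\mathbf I(u=v)$.

**Proposition 4.4.** *(1) There is one plain transformer for which, for every $q$, a template $\mathcal P_q\oplus\square^{q}$ of polynomial length is perfect for $E_q$ with inverse-polynomial margin.*

*(2) If a $(B,d)$-decoder solves $E_q$ with margin $2^{-B}$ using a reasoning template, then the template has at least $q/(2\beta)$ copies.*

For a fixed transformer and inverse-polynomial margin, $\beta$ is polylogarithmic in $q$. So the number of copies needed is $q$, up to logarithmic factors.

*Remark* 4.5. No fixed unmasked transformer solves $E_q$ from one copy with inverse-polynomial margin for all $q$ (Appendix B.3). Repetition therefore gives more than the removal of the mask.

## 5 Expressiveness and existence conditions

This section answers Questions 2 and 3. The model now makes a single prediction, without CoT.

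### 5.1 Bare repetition gives exactly uniform $\mathsf{TC}^0$

A binary query $x$ is closed by the symbol $\#$. Write $p=\mathrm{len}(x)+1$.

**Theorem 5.1.** *For a language $L\subset\{0,1\}^+$, the following are equivalent.*

*(1) $L$ is in uniform $\mathsf{TC}^0$.*

*(2) There are a plain transformer $\mathcal F$ and a positive integer $c$ such that $\widehat{\mathcal F}((x\#)^m)=L(x)$, with margin at least $p^{-c}/m$, for all $x$ and all $m\ge p^c$.*

*(3) There are a transformer $\mathcal F$ with rational weights and positive integers $c,c'$ such that $\widehat{\mathcal F}((x\#)^{p^c})=L(x)$, with margin at least $p^{-c'}$, for all $x$.*

**Proof Idea.** The main implication is from (1) to (2), and it has three steps.

First, the transformer builds a clock from the periodic text. It locates the first separator and uses it to mark two much later positions. The window between them is long compared with $x$ but short compared with the text before it. In this window, averages behave like sums.

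Second, the base-$p$ digits of the position in the window enumerate the variables of a first-order formula with majority quantifiers that defines $L$.

Third, each quantifier is evaluated by a running sum. A running sum cannot be reset, so the transformer reads the query again and subtracts everything it has just added.

*Remark* 5.2. In this construction the two answer logits are exactly $\pm\theta(p)/m$ for a positive function $\theta$, so their limit in (1) is zero. Some decay is unavoidable. By (1), the logits for two permutations of $x$ have the same limit, so no margin independent of $m$ can give them different labels.

### 5.2 A necessary and sufficient condition for perfect templates

Let $L_n=\{(x,L(x)):x\in\{0,1\}^n\}$. Say that $\mathcal F$ can be *prompted for $L$* if, for some $c$ and all $n$, a template of length at most $(n+1)^c$ is perfect for $L_n$ and $\mathcal F$ with margin $(n+1)^{-c}$.

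**Theorem 5.3.** *Some transformer with real weights can be prompted for $L$ if and only if $L$ is in non-uniform $\mathsf{TC}^0$.*

*Moreover, for each $\Delta$, one plain transformer can be prompted for every language with polynomial-size majority circuits of depth $\Delta$. Its templates have the form $(\mathcal P_n\oplus\square\oplus\#)^{m}$.*

**Proof Idea.** The prompt $\mathcal P_n$ describes the circuit. Evaluating circuits of depth $\Delta$ is a single problem in uniform $\mathsf{TC}^0$, to which Theorem 5.1 applies.

*Remark* 5.4. By Proposition 4.4, this fails for prepended prompts, and even for templates with $n^{1-\epsilon}$ copies. The obstruction is the equality test, which has circuits of constant depth.

## 6 Conclusion

For softmax transformers with inverse-polynomial margin, each further copy of the query solves tasks that no prompt or CoT could solve before. Polynomially many copies give exactly $\mathsf{TC}^0$: the uniform class for bare repetition, and the non-uniform class for templates. The hierarchy also identifies tasks on which more than two copies help, namely chains of lookups that repeatedly refer back to earlier parts of the query.

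**Limitation and future work.** The lower bounds are asymptotic and their exponent depends on the head dimension, so they give no numerical guarantee for current LLMs. In particular, at the lengths tested by Leviathan et al. (2025), reasoning removes most of the gain from repetition. The bounds do not cover hard attention or greedy decoding with arbitrarily small margins. Our transformers are constructed, and we do not show that training finds them. Whether the hierarchy remains strict beyond a linear number of copies is open.

## References

Alman, J. and Song, Z. (2023). Fast attention requires bounded entries. *NeurIPS*.

Altabaa, A., Schnabel, T. and Tomlinson, K. (2026). Putting transformer theories to the test. arXiv:2610.32104.

Arora, S. et al. (2024). Just read twice: closing the recall gap for recurrent language models. arXiv:2407.05483.

Barrington, D. A. M., Immerman, N. and Straubing, H. (1990). On uniformity within NC¹. *JCSS* 41(3).

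Bennett, C. H. (1973). Logical reversibility of computation. *IBM J. Res. Dev.* 17(6).

Chen, L., Peng, B. and Wu, H. (2024). Theoretical limitations of multi-layer transformer. arXiv:2412.02975.

Chiang, D. (2025). Transformers in DLOGTIME-uniform TC⁰. *TMLR*. arXiv:2409.13629.

Hesse, W., Allender, E. and Barrington, D. A. M. (2002). Uniform constant-depth threshold circuits for division and iterated multiplication. *JCSS* 65(4).

Immerman, N. (1999). *Descriptive Complexity*. Springer.

Kukić, M. L. et al. (2026). Sequence repetition enhances token embeddings and improves sequence labeling with decoder-only language models. arXiv:2601.17585.

Leviathan, Y., Kalman, M. and Matias, Y. (2025). Prompt repetition improves non-reasoning LLMs. arXiv:2512.14982.

London, C. and Kanade, V. (2025). Pause tokens strictly increase the expressivity of constant-depth transformers. *NeurIPS*.

Merrill, W. and Sabharwal, A. (2024). The expressive power of transformers with chain of thought. *ICLR*.

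Merrill, W. and Sabharwal, A. (2025). Exact expressive power of transformers with padding. *NeurIPS*.

Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM J. Comput.* 22(1).

Qiu, R., Xu, Z., Bao, W. and Tong, H. (2025). Ask, and it shall be given: on the Turing completeness of prompting. *ICLR*.

Sälzer, M., Köcher, C., Kozachinskiy, A., Zetzsche, G. and Lin, A. W. (2025). The counting power of transformers. arXiv:2505.11199.

Sanford, C., Hsu, D. and Telgarsky, M. (2024). Transformers, parallel computation, and logarithmic depth. *ICML*.

Springer, J. M. et al. (2024). Repetition improves language model embeddings. arXiv:2402.15449.

Svete, A., Merrill, W., Cotterell, R. and Sabharwal, A. (2026). Revisiting padded transformer expressivity: which architectural choices matter and which don't. arXiv:2605.30523.

TUPE. Towards a theoretical understanding of prompt engineering: tractability, existence, and generalization. Anonymous manuscript.

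Xu, X. et al. (2024). Re-reading improves reasoning in large language models. arXiv:2309.06275.

Yang, A. and Chiang, D. (2024). Counting like transformers: compiling temporal counting logic into softmax transformers. *COLM*.

Yehudayoff, A. (2020). Pointer chasing via triangular discrimination. *Combin. Probab. Comput.* 29(4).

Yu, L., Liu, S., Jin, G., Li, X. and Gao, X.-S. (2026). On the capability and limitation of hard prompt. arXiv:2609.32302.

## A Notations and preliminary results

For a sentence $w$ and $\gamma\in\Gamma$, let $\mathbf I_\gamma(i)=\mathbf I(w[i]=\gamma)$. We define two kinds of expressions. Each has a value at every position $i$, depending only on the first $i$ symbols.

### A.1 Channels

*Channels* are generated from the $\mathbf I_\gamma$ by integer linear combinations, $\mathrm{Relu}$, and

$$\mathrm{Avg}(\rho)(i)=\frac1i\sum_{j\le i}\rho(j).$$

They include the constant $1=\sum_\gamma\mathbf I_\gamma$. Since $\min(\rho,\rho')=\rho-\mathrm{Relu}(\rho-\rho')$, they are closed under $\min$, $\max$, absolute value, and

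$$\mathrm{clip}(\rho,G)=\max(-G,\min(G,\rho)).$$

The last expression equals $0$ where $G=0$ and equals $\rho$ where $|\rho|\le G$.

**Lemma A.1.** *For each channel $\rho$ there is a plain transformer whose logit is $\rho$ for the symbol $1$, $-\rho$ for the symbol $0$, and $0$ for all other symbols. When $\rho\neq0$, it predicts $\mathbf I(\rho>0)$ with margin $|\rho|$.*

*Proof.* Use a one-hot embedding, with an extra zero coordinate for each $\mathrm{Avg}$ or $\mathrm{Relu}$ in the expression. Perform these operations in order, one per layer. The argument of each is an integer combination of coordinates already written. A head with $Q=K=0$ writes its average to the reserved coordinate, or the feedforward layer writes its $\mathrm{Relu}$. The unused sublayer is zero, and the residual connection preserves the other coordinates. The output layer takes the final linear combination. $\square$

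### A.2 Registers

*Registers* are generated from $1$ and the $\mathbf I_\gamma$ by four operations:

- integer linear combinations;
- *tests* $\mathbf I(r\ge1)$;
- *gates* $b\cdot r$, where $b$ is *Boolean*, meaning that it is $1$, some $\mathbf I_\gamma$, or a test;
- *prefix sums* $(\Sigma r)(i)=\sum_{j\le i}r(j)$.

Registers are integer-valued, so all comparisons of registers and their Boolean combinations are registers. By induction, each register is bounded in absolute value by $N^{O(1)}$ on words of length at most $N$, for $N\ge2$.

**Lemma A.2.** *The product of two registers is equal to a register.*

*Proof.* Use induction on the total size of the two expressions $r$ and $s$. If one is Boolean, the product is a gate. If one is a linear combination, distribute. If one is a gate, say $r=b\cdot r'$, then $rs=b\cdot(r's)$. In the remaining case $r=\Sigma r'$ and $s=\Sigma s'$. Telescoping gives

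$$rs=\Sigma(r's+rs'-r's'),$$

and each product on the right has smaller total size. $\square$

### A.3 Simulating registers by channels

A channel cannot perform a test or a prefix sum directly. The next lemma performs both at a small scale, inside windows far from the start of the text.

**Lemma A.3.** *For each register $r$ and each $K\ge1$ there are positive integers $C,s$ such that, for any channels $e,G_1,\dots,G_K$, there is a channel $\rho$ with the following property.*

*Let $w$ be a sentence, let $\lambda\in(0,1]$, and let $N\ge2$ and $M\ge N^C$ be integers. For $t\in[K]$, let $W_t\subset[tM,tM+N]$ be a set of positions. Suppose that $M\in W_1$ and that $W=\bigcup_tW_t$ has at most $N$ elements. Suppose also that for all $i\le\max W$,*

$$e(i)=\lambda\,\mathbf I(i=M),\qquad G_t(i)=\frac\lambda i\,\mathbf I(i\in W_t).$$

*Evaluate $r$ on the subword of $w$ at the positions $W$. Then for $i\in W$,*

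$$\rho(i)=\big(2\,\mathbf I(r(i)\ge1)-1\big)\,\frac{\lambda M^{1-s}}{i}.$$

*Proof.* Only positions $i\le\max W$ matter. Define channels $e_1=e$, $U_s=\mathrm{Avg}(e_s)$ and $e_{s+1}=\min(e_s,U_s)$. By induction,

$$e_s(i)=\lambda M^{1-s}\,\mathbf I(i=M),\qquad U_s(i)=\frac{\lambda M^{1-s}}{i}\,\mathbf I(i\ge M).$$

Say that a channel $\rho$ *represents* a register $r$ *at scale $s$* if there is a constant $A$ such that, whenever $M\ge N^A$,

$$|\rho(i)/U_s(i)-r(i)|\le N^A/M\qquad\text{for all }i\in W.$$

The representation is *exact* if the left side is zero. For $s\ge2$ and $M$ above a large enough power of $N$, the polynomial bound on $r$ gives

$$|\rho|\le(|r|+1)U_s\le MU_s=U_{s-1}\quad\text{on }W.\tag{3}$$

We show by induction that every register is represented at every sufficiently large scale, and that Boolean registers are represented exactly. All constants depend only on the register, the scale and $K$.

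**Basic registers.** $U_s$ represents $1$ exactly. Since $U_s\le1$, the channel $\min(U_s,\mathbf I_\gamma)$ represents $\mathbf I_\gamma$ exactly.

**Linear combinations.** Combine representations at a common scale.

**Tests.** Let $\rho$ represent $r$ at scale $s$, and let $M\ge4N^A$. On $W$ we have $\rho\ge\frac34U_s$ where $r\ge1$, and $\rho\le\frac14U_s$ where $r\le0$. So $\min(U_s,\mathrm{Relu}(4\rho-U_s))$ represents $\mathbf I(r\ge1)$ exactly.

**Gates.** Let $\rho_0$ represent $b$ exactly at scale $s_0$, and let $\rho$ represent $r$ at a scale $s>s_0$. By (3), $|\rho|\le U_{s_0}$ on $W$. So $\mathrm{clip}(\rho,\rho_0)=b\rho$ on $W$, and this represents $b\cdot r$.

**Prefix sums.** Let $\rho$ represent $r$ at a scale $s\ge2$. The sets $W_t$ are disjoint once $M>N$. By (3), $|\rho|\le U_1$ on $W$. So the channel

$$\rho'=\sum_{t\in[K]}t\cdot\mathrm{clip}(\rho,G_t)$$

equals $t\rho$ on $W_t$ and vanishes outside $W$. Write $t_j=t$ for $j\in W_t$. For $i\in W$,

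$$\frac{\mathrm{Avg}(\rho')(i)}{U_{s+1}(i)}=\sum_{j\in W,\ j\le i}\frac{t_jM}{j}\cdot\frac{\rho(j)}{U_s(j)} .$$

Here $1-N/M\le t_jM/j\le1$. The right side therefore differs from $(\Sigma r)(i)$ by at most $N(N^A+N\max|r|)/M$. So $\mathrm{Avg}(\rho')$ represents $\Sigma r$ at scale $s+1$.

This completes the induction. Finally, let $\rho_0$ represent $\mathbf I(r\ge1)$ exactly at some scale $s$, and take $\rho=2\rho_0-U_s$. $\square$

## B Proofs of Section 4

### B.1 Two lemmas on communication

**Lemma B.1.** *Fix a $(B,d)$-decoder and a reasoning template with $k\ge1$ copies. Alice holds $u$ and Bob holds $v$, where $u$ and $v$ are sentences of fixed lengths and the query is $u\oplus v$.*

*There is a deterministic protocol with $2k$ alternating messages of $\beta$ bits, starting with Alice, whose last message gives the answer of the run whenever the run has margin $2^{-B}$.*

*If the decoder samples at most $2^B$ symbols, there is such a protocol with private randomness whose answer is within total variation distance $2^{-B}$ of the answer of the run.*

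*Proof.* Cut the text before each copy of $v$, and before each copy of $u$ except the first. This gives $2k$ segments, and the cut positions do not depend on the query. Alice owns the odd segments and Bob owns the even ones. Every prediction is made by the player who owns the position that receives it.

**The protocol.** Put $R=dB$, so that all attention scores lie in $[-R,R]$. Put $\delta=2^{-C_1dB^2}$ for a large absolute constant $C_1$. When $J+1\ge2eR$, the Taylor polynomial of $\exp$ of degree $J$ has error at most $e^R2^{-(J+1)}$ on $[-R,R]$. So for some $J=O(dB^2)$, in multi-index notation,

$$\Big|e^{\langle\mathbf q,\mathbf k\rangle}-\sum_{|\nu|\le J}\frac{\mathbf q^\nu\mathbf k^\nu}{\nu!}\Big|\le\frac\delta2,\qquad\sum_\nu\frac{|\mathbf q^\nu|}{\nu!}\le e^R.\tag{4}$$

The players process their segments in order and compute approximate states, marked by tildes. At the end of each segment except the last, its owner sends the averages over that segment of

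$$\tilde{\mathbf k}_j^\nu\qquad\text{and}\qquad\tilde{\mathrm v}_j\tilde{\mathbf k}_j^\nu ,$$

for every head of every layer and all $|\nu|\le J$. These averages lie in $[-1,1]$ and are rounded with error at most $\delta e^{-R}/2$. The message has at most $2B^2(J+1)^d$ numbers of $O(dB^2)$ bits each, so it fits in $\beta$ bits.

Consider a head at position $i$. By (4), the earlier messages and the current segment let the owner approximate

$$X=\frac1i\sum_{j\le i}e^{\langle\tilde{\mathbf q}_i,\tilde{\mathbf k}_j\rangle}\tilde{\mathrm v}_j,\qquad Y=\frac1i\sum_{j\le i}e^{\langle\tilde{\mathbf q}_i,\tilde{\mathbf k}_j\rangle}$$

within $\delta$ each. The errors do not grow with the number of segments, because the segment averages have total weight at most $1$. The owner uses the quotient of the two approximations as $\tilde o_i$, and applies all other maps exactly. Since $|X|\le Y$ and $Y\ge e^{-R}\ge2\delta$, we have $|\tilde o_i-X/Y|\le4\delta e^R$.

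**The error.** On a given text, let $\epsilon_l$ be the largest error of a state after layer $l$, so that $\epsilon_0=0$. In layer $l$, the queries, keys and values have error at most $2^B\epsilon_{l-1}$. The scores then have error at most $d(B+1)2^B\epsilon_{l-1}$. Differentiating the softmax gives

$$\|\mathrm{softmax}(a)-\mathrm{softmax}(a')\|_1\le2\|a-a'\|_\infty.\tag{5}$$

Hence

$$|\tilde o_i-o_i|\le\big(2d(B+1)+1\big)2^B\epsilon_{l-1}+4\delta e^R .$$

It follows that $\epsilon_l\le\Lambda(\epsilon_{l-1}+\delta)$ with $\Lambda=2^{O(dB)}$. The logits have error at most $2^BB\Lambda^B\delta$, which is below $2^{-2B}$ when $C_1$ is large. This bound does not depend on the length of the text.

**The answer.** The players generate symbols from the approximate logits, and Bob sends the resulting answer as message $2k$. He sends $0$ if the simulated run does not stop. If the true run has margin $2^{-B}$, induction along the text shows that the two runs coincide.

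Under sampling, (5) bounds the total variation distance of each step by $2^{-2B}$, given equal histories. Coupling at most $2^B$ steps proves the last claim. $\square$

The next lemma is a form of the bound of Nisan and Wigderson (1993). We include the proof for completeness.

**Lemma B.2.** *Let $f,g:[q]\to[q]$ be independent and uniform, with $q$ even. Alice holds $f$ and Bob holds $g$. In a deterministic protocol with $2k$ alternating messages of $\beta$ bits, starting with Alice, the last message gives $\mathbf I(z_{2k}>q/2)$ with probability at most (2).*

*Proof.* Let $H_r$ consist of the first $r$ messages and the pointers $z_0,\dots,z_{r-1}$. Let $\delta_r$ be the expected total variation distance between the law of $z_r$ given $H_r$ and the uniform law. Since $z_1=g(1)$ is independent of the first message, $\delta_1=0$.

Let $r\ge2$. The pointer $z_{r-1}$ is read from the table of the sender of message $r$, and $z_r=h(z_{r-1})$, where $h$ is the other table. So $H_r$ is a function of $H_{r-1}$ and the sender's table. By induction, $f$ and $g$ are independent given $H_r$, and $h$ has the same law given $H_r$ as given $H_{r-1}$.

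Let $D(z,H_{r-1})\in[0,1]$ be the distance from uniform of the law of $h(z)$ given $H_{r-1}$. Then

$$\delta_r=\mathbb E\,D(z_{r-1},H_{r-1})\le\delta_{r-1}+\frac1q\sum_{z\in[q]}\mathbb E\,D(z,H_{r-1}).$$

By the inequalities of Pinsker and Jensen, the last term is at most

$$\Big(\frac1{2q}\sum_{z}I\big(h(z);H_{r-1}\big)\Big)^{1/2},$$

where $I$ is mutual information. The entries of $h$ are independent, so the sum is at most the entropy of $H_{r-1}$. This entropy is at most $2k(\beta+\log q)$. Therefore $\delta_{2k}\le2k\sqrt{k(\beta+\log q)/q}$.

The last message is determined by $H_{2k}$, so it is correct with probability at most $1/2+\delta_{2k}$. $\square$

### B.2 Proof of Theorem 4.2

*Proof.* For (2) and (3), give Bob the part $\langle g\rangle$ of the query and give Alice the rest. Apply Lemmas B.1 and B.2. If the template has fewer than $k$ copies, add dummy messages. For (3), fix the private randomness so as to maximize the accuracy. It remains to prove (1).

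**Step 1. A register for the task.** Put $y=\#\langle f\rangle\langle g\rangle$ and $K=k+1$. On the word $y^K$, define

$$E=\Sigma\,\mathbf I_{\mathtt s},\qquad Q=\Sigma\big(\mathbf I(E=1)(\mathbf I_0+\mathbf I_1)\big),\qquad Z_0=1,$$

$$Z_j=\Sigma\big(\mathbf I_1\cdot\mathbf I(E>jQ)\cdot\mathbf I(E=jQ+Z_{j-1})\big)\qquad(1\le j\le2k).$$

The register $E$ is the number of the current entry, and $Q=q$ after the first entry. In the first entry, the summand of $Z_j$ vanishes, because $Q\ge1=E$ at each symbol $1$.

The entries $jq+1,\dots,(j+1)q$ list $g$ for odd $j$ and $f$ for even $j$. We claim that $Z_j=z_j$ wherever $E>(j+1)q$. This is clear for $j=0$. If it holds for $j-1$, then $Z_j$ counts exactly the ones in entry $jq+z_{j-1}$. There are $z_j$ of them, which proves the claim.

At the last position, $E=(2k+2)q$. So the register $r=2Z_{2k}-Q$ satisfies $r\ge1$ there if and only if the label is $1$.

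**Step 2. The windows.** Let $C,s$ be given by Lemma A.3 for $r$ and $K$. Put $\ell=\mathrm{len}(y)$ and $N=K\ell$. Choose $c$ so that $q^c\ge N^C$ for all $q\ge2$.

The query has length $n=2q^c+\ell\le3q^c$, and its symbol $\#$ is at position $M=2q^c+1$. In $x^K$, let $W_t$ be the set of positions of $y$ in copy $t$. Then

$$W_t=[\,tM+(t-1)(\ell-1),\ tM+t(\ell-1)\,]\subset[tM,tM+N].$$

**Step 3. The markers.** Consider the channel $h=\mathrm{Avg}(\min(\mathbf I_{\mathtt a},\mathrm{Avg}(\mathbf I_{\mathtt b})))\ge0$. It vanishes at position $M$, because no $\mathtt a$ has yet followed a $\mathtt b$.

At each $\mathtt a$ of a copy $t\ge2$, we have $\mathrm{Avg}(\mathbf I_{\mathtt b})\ge(t-1)q^c/(tn)\ge1/6$. So at the symbol $\#$ of a copy $t\ge2$,

$$h\ge\frac{(t-1)q^c}{6tn}\ge\frac1{36}.$$

Hence $e=\mathrm{Relu}(\mathbf I_\#-36h)$ equals $\mathbf I(i=M)$. Put $U=\mathrm{Avg}(e)=\mathbf I(i\ge M)/i$ and

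$$G_t=\min\Big(1-\mathbf I_{\mathtt a}-\mathbf I_{\mathtt b},\ \mathrm{Relu}\big(U-|\mathrm{Avg}(\mathbf I_\#)-tU|\big)\Big).$$

The second argument is $1/i$ if exactly $t$ symbols $\#$ have occurred, and $0$ otherwise. So $G_t(i)=\mathbf I(i\in W_t)/i$.

These channels do not depend on $q$. Lemma A.3 with $\lambda=1$ gives a channel whose last value has the correct sign and absolute value $M^{1-s}/(Kn)$. This is at least $q^{-c'}$ for a constant $c'$. Lemma A.1 completes the proof. $\square$

### B.3 Proofs of Proposition 4.4 and Remarks 4.3 and 4.5

*Proof of Proposition 4.4.* (1) On the word $\mathtt b\,(\#\,u\,\mathtt s\,v)^q$, put $t=\Sigma\,\mathbf I_\#$. The registers

$$X_1=(\mathbf I_0+\mathbf I_1)\,\mathbf I(t>\Sigma\,\mathbf I_{\mathtt s}),\qquad X_2=\mathbf I_0+\mathbf I_1-X_1$$

mark the bits of $u$ and of $v$. Put $Q=\Sigma(\mathbf I(t=1)X_1)$, which equals $q$ once $t\ge2$. Using Lemma A.2, define for $j=1,2$

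$$Y_j=X_j\cdot\mathbf I\big(\Sigma X_j=(t-1)Q+t\big),\qquad Z_j=\Sigma(Y_j\mathbf I_1).$$

In copy $t$, the registers $Y_1$ and $Y_2$ mark $u[t]$ and $v[t]$. Where $Y_2=1$, the registers $Z_1$ and $Z_2$ are the sums of the first $t$ bits of $u$ and $v$. These sums agree for all $t$ if and only if $u=v$. So

$$r=1-\Sigma\big(Y_2\,\mathbf I(Z_1\ne Z_2)\big)$$

satisfies $r\ge1$ at the last position if and only if $u=v$.

Let $N$ be the length of this word, and take $C$ from Lemma A.3 with $K=1$. Put $M=N^C$ and $\mathcal P_q=\mathtt a^{M-1}\mathtt b$. Apply that lemma with $e=\mathbf I_{\mathtt b}$, $G_1=\mathrm{Avg}(e)$ and $W_1=[M,M+N-1]$. Then apply Lemma A.1.

(2) The template must contain the query. Apply Lemma B.1 with Alice holding $\#u$ and Bob holding $\mathtt sv$. If $(u,u)$ and $(u',u')$ have the same transcript, then so does $(u,u')$, which forces $u=u'$. So there are at least $2^q$ transcripts, and $2k\beta\ge q$. $\square$

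For Remark 4.3, use the prompt and markers of part (1) with the register from Step 1 of Appendix B.2. That register is unaffected by an initial $\mathtt b$. The lower bounds never used the filler.

For Remark 4.5, use the messages of Lemma B.1 one layer at a time. Both players send their moments for a layer, and then both compute that layer. The error estimate is unchanged when the sums run over all positions. This protocol uses at most $2\beta+1$ bits, which is polylogarithmic in $q$, while equality needs $q$ bits.

## C Proofs of Section 5

### C.1 Evaluating a formula on a repeated query

We use the following characterization. It combines Barrington et al. (1990) with the first-order definability of the BIT predicate from addition and multiplication (Immerman, 1999, Theorem 1.17).

**Theorem C.1.** *Every language in uniform $\mathsf{TC}^0$ is defined by a closed formula of the following kind. On $x\in\{0,1\}^n$, the variables range over $[n]$. The atoms are "$x[v]=1$" and equalities or inequalities between integer polynomials in the variables. Formulas are built with Boolean connectives and the quantifiers "for some", "for all" and "for more than half".*

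**Lemma C.2.** *For each $L$ in uniform $\mathsf{TC}^0$ there are a register $r$ and a positive integer $b$ such that, for every $x$, the value of $r$ at the last position of $(\#x)^{p^b}\#$ is $L(x)$.*

*Proof.* We use products of registers freely, by Lemma A.2. Write $n=p-1$.

**Step 1. Normal form.** Take a formula from Theorem C.1, and let $R-1$ be its quantifier depth. The *level* of an occurrence of a subformula is the number of quantifiers that enclose it. Rename the variables so that a quantified subformula of level $l$ binds $v_{l+1}$. Replace each atom $x[v_a]=1$ of level $l$ by

$$\exists v_{l+1}\cdots\exists v_R\ \big(v_R=v_a\wedge x[v_R]=1\big).$$

Now $x$ is accessed only through $x[v_R]$, at level $R$. Put $b=2R$.

**Step 2. The clock.** Put $t=\Sigma\,\mathbf I_\#$. From the second $\#$ on, the register $\Sigma\,\mathbf I(t=1)$ equals $p$, and we also call it $p$. Put

$$\tau=t-2,\qquad j=\Sigma1-1-(t-1)p.$$

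Call a position *live* if $0\le\tau<p^{2R-1}$. This condition is a register, and no position of the first copy is live. The word contains all $p^{2R-1}$ live copies. At a live position, $j\in\{0,\dots,n\}$ is the offset in the current copy, and the symbol is $x[j]$ when $j\ge1$.

We construct registers $Q_a$ that equal $\lfloor\tau/p^a\rfloor$ at live positions, for $a=2R-1,\dots,0$. Start with $Q_{2R-1}=0$. Given $Q_{a+1}$, put

$$P_a=\Sigma\Big(\mathbf I(\text{live})\cdot\mathbf I(\tau\ge1)\cdot\mathbf I\big(\tau=(pQ_{a+1}+j)p^a\big)\Big).$$

In a live copy with $\tau\ge1$, the summand is $1$ at exactly one offset if $p^a$ divides $\tau$, and at no offset otherwise. So $P_a$ is either $\lfloor\tau/p^a\rfloor$ or one less. We can therefore take

$$Q_a=P_a+\mathbf I\big((P_a+1)p^a\le\tau\big).$$

The base-$p$ digits of $\tau$ are $Q_a-pQ_{a+1}$. So all $2R$ digits of $\tau p+j$, which numbers the live positions from $0$, are registers. Name them, from the most significant,

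$$\sigma_1,v_1,\sigma_2,v_2,\dots,\sigma_R,v_R,\qquad\text{so that }v_R=j.$$

**Step 3. Computing and uncomputing.** For $0\le l\le R$, an *$l$-block* is the interval of live positions with given first $2l$ digits. It is *proper* if $v_1,\dots,v_l\ge1$. For $l<R$, its *reading position* is the one whose remaining digits are $1,0,\dots,0$. An $R$-block is a single position, which is its reading position. Let $T_l$ be the register that indicates the reading positions of proper $l$-blocks.

We claim that each subformula $\varphi$ of level $l$ has a register $r_\varphi$ that equals the truth value of $\varphi(v_1,\dots,v_l)$ wherever $T_l=1$.

A polynomial atom is a comparison of registers. The atom $x[v_R]=1$ is $\mathbf I_1$. Boolean connectives are immediate. Now let $\varphi$ be obtained by quantifying $v_{l+1}$ in $\psi$, and put

$$A=\Sigma\Big(T_{l+1}\cdot\big(\mathbf I(\sigma_{l+1}=0)-\mathbf I(\sigma_{l+1}=1)\big)\cdot r_\psi\Big).$$

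An $l$-block that is not proper contributes nothing. In a proper $l$-block, the truth value of $\psi(v_1,\dots,v_l,v)$ is added once and subtracted once for each $v\in[n]$. So $A=0$ at the end of every $l$-block.

Consider the reading position of a proper $l$-block. It has $\sigma_{l+1}=1$ and $v_{l+1}=0$. All additions of the block have been made, since they have $\sigma_{l+1}=0$. No subtraction has been made, since subtractions have $\sigma_{l+1}=1$ and $v_{l+1}\ge1$. So at this position

$$A=\big|\{v\in[n]:\psi(v_1,\dots,v_l,v)\}\big|.$$

According to the quantifier, take $r_\varphi$ to be $\mathbf I(A\ge1)$, $\mathbf I(A=n)$ or $\mathbf I(2A>n)$. This proves the claim.

There is exactly one $0$-block. For the whole formula $\varphi$, the register $r=\Sigma(T_0\,r_\varphi)$ therefore proves the lemma. $\square$

### C.2 Proof of Theorem 5.1

*Proof.* **(1) implies (2).** Take $r$ and $b$ from Lemma C.2, and take $C,s$ from Lemma A.3 with $K=1$. Put $N=p^{b+1}+1$. Choose an integer $a\ge b$ such that $p^{a+1}\ge N^C$ for all $p\ge2$. Put

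$$M=p^{a+1},\qquad M'=p^{a+1}+p^{b+1}.$$

Let $m\ge p^a+p^b$. In $(x\#)^m$, the separators are at the multiples of $p$, and the subword on $[M,M']$ is $(\#x)^{p^b}\#$. We build channels, independent of $x$ and $m$, that mark $M$ and $M'$.

**Step 1. Powers of $1/p$.** Put $A_0=\mathbf I_\#$ and $A_{l+1}=\min(\mathbf I_\#,\mathrm{Avg}(A_l))$. Exactly $t$ of the first $tp$ positions are separators. By induction,

$$A_l=p^{-l}\,\mathbf I_\#.$$

**Step 2. The first separator.** Put $h=\mathrm{Avg}(\min(1-\mathbf I_\#,\mathrm{Avg}(\mathbf I_\#)))\ge0$. Then $h(p)=0$. For $i>p$, we have $\mathrm{Avg}(\mathbf I_\#)(i)=\lfloor i/p\rfloor/i\ge1/(2p)$. So for $t\ge2$,

$$h(tp)\ge\frac{(t-1)(p-1)}{tp}\cdot\frac1{2p}\ge\frac1{8p}.$$

Hence, for $l\ge1$,

$$F_l=\mathrm{Relu}(A_l-8h)=p^{-l}\,\mathbf I(i=p).$$

**Step 3. The two markers.** Put

$$U=\mathrm{Avg}(F_{a+1}),\qquad D=\mathrm{Avg}(A_{a+1}-F_1),\qquad D'=D-\mathrm{Avg}(F_{a+1-b}).$$

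All three vanish for $i<p$. For $i\ge p$, with $t=\lfloor i/p\rfloor$,

$$U=\frac{p^{-a-1}}i,\qquad D=(t-p^a)\,U,\qquad D'=(t-p^a-p^b)\,U.$$

Since $t$ is an integer,

$$e=\min\big(\mathbf I_\#,\mathrm{Relu}(U-|D|)\big)=U(M)\,\mathbf I(i=M),$$

$$e'=\min\big(\mathbf I_\#,\mathrm{Relu}(U-|D'|)\big)=U(M')\,\mathbf I(i=M').$$

**Step 4. The output.** Apply Lemma A.3 with this $e$, with $G_1=\mathrm{Avg}(e)$, $W_1=[M,M']$ and $\lambda=U(M)=M^{-2}$. It gives a channel $\rho$ with

$$\rho(M')=(2L(x)-1)\,\frac{M^{-1-s}}{M'} .$$

We have $|\rho(M')|\le U(M')=1/(MM')$. So $\mathrm{clip}(\rho,e')$ equals $\rho(M')$ at position $M'$ and vanishes at every other position. Its average at the last position is

$$(2L(x)-1)\,\frac{\theta(p)}m,\qquad\text{where }\theta(p)=\frac{M^{-1-s}}{pM'} .$$

Choose $c$ so that $\theta(p)\ge p^{-c}$ and $p^c\ge p^a+p^b$ for all $p\ge2$. Lemma A.1 gives (2).

**(2) implies (3).** Take $m=p^c$ and $c'=2c$.

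**(3) implies (1).** This is the argument of Chiang (2025, Theorem 14); the mask only restricts the range of each sum. The sentence $(x\#)^{p^c}$ is computable from $x$ in uniform $\mathsf{TC}^0$.

The states of $\mathcal F$ are bounded. By (5), each layer is Lipschitz on bounded states in the maximum norm, with a constant independent of the length. So it suffices to evaluate all operations with $\mathrm{poly}(p)$ bits, using a Taylor polynomial for $\exp$, to obtain the logits within $p^{-c'}/3$.

This takes a constant number of stages of iterated addition, iterated multiplication, division and comparison. Each of these is in uniform $\mathsf{TC}^0$ (Hesse et al., 2002). By the margin condition, the largest approximate logit is that of $L(x)$. $\square$

### C.3 Proof of Theorem 5.3

*Proof.* Suppose that $\mathcal F$ can be prompted for $L$, with templates $\mathcal T_n$. The sentence $\mathcal T_n(x)$ has polynomial length, and each of its symbols is a constant or a bit of $x$. Hard-wire the template and the weights, truncated to $\mathrm{poly}(n)$ bits. The last part of Appendix C.2 then gives majority circuits of constant depth and polynomial size for $L$.

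Conversely, fix $\Delta$. Encode a circuit with $\ell$ nodes as $1^\ell0$, followed by its adjacency matrix and a fixed-length type for each node. List the inputs first and the output last. For such a code $\mathcal P$, the wires, the types and the input bits can be read from $\mathcal P\oplus x$ in uniform $\mathsf{TC}^0$.

Updating all gates in parallel from their predecessors needs only counting and comparison. After $\Delta$ updates, the output of any circuit of depth at most $\Delta$ is known. So there is one language $V_\Delta$ in uniform $\mathsf{TC}^0$ such that $V_\Delta(\mathcal P\oplus x)$ is the output on $x$ of every such circuit $\mathcal P$.

Let $\mathcal F$ and $c$ be given by Theorem 5.1(2) for $V_\Delta$. Suppose that $L$ has polynomial-size circuits of depth $\Delta$, with codes $\mathcal P_n$. Put $p=\mathrm{len}(\mathcal P_n)+n+1$. The template $(\mathcal P_n\oplus\square\oplus\#)^{p^c}$ has polynomial length, and it is perfect for $L_n$ and $\mathcal F$ with margin $p^{-2c}$. $\square$
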